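\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{How Far Can Learning Curves Be Extrapolated in Kernel Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pilot dataset of $n$ examples is often used to forecast how well a model would do if it were trained on $N\gg n$ examples. Such forecasts are usually justified by a parametric form for the learning curve, or by features that behave like Gaussians. We determine how far the learning curve of kernel ridge regression can be forecast without either assumption. The kernel only needs to be bounded, the input distribution is arbitrary, and the target is a single draw from an unknown Gaussian process that is no rougher than the kernel. For every fixed positive ridge, uniformly consistent forecasts exist if and only if $N=o(n\log n)$, and they can be computed in polynomial time. For noiseless interpolation, they exist if and only if $N=(1+o(1))n$. The first threshold extends the known limit for predicting unseen species to all bounded kernels, and the second shows that this extension depends on regularization. Our main tool is a dimension-free bound on every coefficient in the $1/k$ expansion of an expected noncommutative polynomial of $k$-sample covariance operators.
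\end{abstract}

\section{Introduction}

Before paying for more data, one would like to know how much it will help. The usual procedure is to train on several subsets of the available sample, fit a curve to the test errors, and read off its value at the intended sample size. This practice goes back at least to \citet{cortes}, and it underlies the modern use of scaling laws \citep{kaplan}. However, learning curves take many shapes, and no parametric family is known to describe them all \citep{viering}.

Kernel regression is the setting in which these curves are best understood. Even there, as we explain in Sec.~\ref{sec:past}, the available results either locate the curve only up to constant factors, or need assumptions under which it is determined by the kernel's eigenvalues. This leaves a basic question unanswered: \emph{with no assumption on the input distribution, for which $N$ can the test error at sample size $N$ be estimated from $n$ examples?} To our knowledge, the answer was not known even for $N=2n$.

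A classical counterpart of the question has been resolved. From $n$ draws of a discrete distribution, \citet{good} predicted the number of distinct symbols among $2n$ draws. After work of \citet{efron}, the range was extended to order $n\log n$ \citep{osw,vv}, which is optimal \citep{osw}. That problem corresponds to the kernel $\mathbf 1\{x=x'\}$, and its solutions treat each symbol separately by counting its occurrences. For a general kernel there is nothing to count, and every training point can affect every prediction.

We settle the question for all bounded kernels, in the average-case model that is standard in the study of learning curves. Our results are as follows.
\begin{enumerate}
\item \textbf{Smoothness in the inverse sample size (Thm.~\ref{thm:smooth}).} The expectation of a degree $m$ polynomial in $k$-sample covariance operators is a polynomial in $1/k$. We bound its $j$th coefficient by $(120m^2/j)^j$ times the norm of the polynomial, in any dimension and for any distribution.
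\item \textbf{Forecasting up to $n\log n$ (Thm.~\ref{thm:upper}).} A signed combination of $O(\log n)$ validation errors estimates the test error of ridge regression at any $N=o(n\log n)$. It needs no knowledge of the input distribution, the covariance of the target, or the noise level.
\item \textbf{A matching limit on the range (Thm.~\ref{thm:lower}).} No method is consistent once $N$ is of order $n\log n$, even if the law of the target and the noise level are known.
\item \textbf{No extrapolation for interpolation (Thm.~\ref{thm:noiseless}).} Without noise and regularization, the curve cannot be forecast at $N=(1+t)n$ for any fixed $t>0$.
\end{enumerate}

Sec.~\ref{sec:prelim} sets up the problem and reviews earlier work. Sec.~\ref{sec:smooth} presents the coefficient bound, Sec.~\ref{sec:upper} the estimator, and Sec.~\ref{sec:limits} the impossibility results. Sec.~\ref{sec:implications} gives consequences and states what remains open. The theorems of Secs.~\ref{sec:smooth}, \ref{sec:upper} and \ref{sec:limits} are proved in Appendices~\ref{app:smooth}, \ref{app:upper} and \ref{app:limits}.

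\section{Preliminaries and Earlier Work}\label{sec:prelim}

\subsection{Problem Set-Up}

Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel on $\Xc$, where $\phi$ is a measurable map into a separable Hilbert space $\Hc$. We assume throughout that $K(x,x)\le1$. For a ridge parameter $\sigma\ge0$, kernel ridge regression on $N$ examples $(X,\mathbf y)$ outputs
\[
\hat f_N(x)=K(x,X)\big(K(X,X)+\sigma^2I\big)^{-1}\mathbf y,
\]
with a pseudo-inverse if $\sigma=0$. This is also the posterior mean of Gaussian process regression with prior covariance $K$ and noise variance $\sigma^2$.

A \emph{task} is a triple $(\mu,\Theta,\tau)$, where $\mu$ is any probability distribution on $\Xc$, $\Theta$ is any operator on $\Hc$ with $0\preceq\Theta\preceq I$, and $0\le\tau\le\sigma$. The target $f$ is drawn once, from the centered Gaussian process with covariance $\langle\phi(x),\Theta\phi(x')\rangle$. Each example consists of $x\sim\mu$ and $y=f(x)+\xi$ with $\xi\sim\mathcal N(0,\tau^2)$. The inputs, the noise variables and $f$ are independent. The \emph{learning curve} is
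\[
R(N):=\E\big(y-\hat f_N(x)\big)^2,
\]
where $(x,y)$ is a fresh example. The case $\Theta=I$, $\tau=\sigma$ is called \emph{well-specified}, and is the classical setting for Gaussian process learning curves \citep{sollich}. A general $\Theta$ gives the random-effects model of \citet{wuxu}. The normalization is harmless. Our estimators are quadratic in the labels, so if $\Theta\preceq bI$ and $\tau^2\le b\sigma^2$, their error bounds are simply multiplied by $b$.

A forecaster $\hat R$ knows $K$, $\sigma$ and $N\ge n$, and sees $n$ examples from an unknown task. We study the minimax error
\[
\MM_\sigma(n,N):=\sup_K\ \inf_{\hat R}\ \sup_{(\mu,\Theta,\tau)}\Big(\E\big(\hat R-R(N)\big)^2\Big)^{1/2}.
\]
Although $R(N)$ averages over $f$, we show in Sec.~\ref{sec:implications} that it is within $O(N^{-1/2})$ of the curve of the target that was actually drawn.

\begin{remark}[Some restriction on the target is needed]
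Let $K(x,x')=xx'$ on $[0,1]$ and $N\ge2$. Let $(x,y)=(1,0)$ with probability $p$, and $(x,y)=(N^{-1/2},1)$ otherwise. The fitted slope lies in $[0,\sqrt N/(1+\sigma^2)]$, and equals the upper endpoint if $(1,0)$ is absent from the training set. Hence the expected test errors for $p=1/N$ and $p=0$ differ by at least $\frac14(1+\sigma^2)^{-2}-\frac1N$. Yet for $n\le N$ the two pilot samples coincide with probability at least $\frac14$. For arbitrary bounded targets, consistency therefore fails already at $N=n$.
\end{remark}

\subsection{What Earlier Approaches Provide}\label{sec:past}

\begin{itemize}
\item \textbf{Bounds up to constants.} The risk of ridge regression can be bounded under weak assumptions in terms of the spectrum of the kernel \citep{caponnetto,mourtada}. Such bounds give rates, but not the value of $R(N)$.

\item \textbf{Formulas in terms of the spectrum.} Much more precise predictions come from statistical physics \citep{sollich,bordelon}, and have been proved for suitably concentrated features \citep{cheng,misiakiewicz}. \citet{jacot} estimate the risk from training data under a Gaussian universality assumption. Closest to our goal, \citet{wei} estimate both the risk and its scaling exponents, assuming a local random matrix law. Some assumption of this kind is unavoidable for these methods, since the spectrum does not determine the curve. For instance, take the linear kernel, the well-specified model, $\sigma=1$ and $N=d\to\infty$. The uniform distributions on the standard basis and on the unit sphere of $\R^d$ both have second moment matrix $I/d$. Their excess risks tend to $1-e^{-1}$ and $(\sqrt5-1)/2$, by the Poisson and Marchenko--Pastur laws respectively.

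\item \textbf{Estimation of population quantities.} \citet{kv17,kv18} estimate the covariance spectrum and the error of the best linear predictor from fewer samples than the dimension. They assume independent components or fourth moment conditions, and their targets correspond to $N=\infty$.

\item \textbf{Extrapolation in $1/n$.} Combining statistics from several sample sizes to cancel bias is the idea behind Richardson extrapolation and the generalized jackknife. It was analyzed for binomial data by \citet{jiao}, and for functionals of Gaussian covariances by \citet{koltchinskii} and \citet{chenfid}. We use the same device. Our analysis differs in that it handles an order growing like $\log n$ for arbitrary distributions, with no restriction on the effective rank.
\end{itemize}

\subsection{Further Notation}

We write $\norm\cdot$, $\norm\cdot_2$ and $\norm\cdot_1$ for the operator, Hilbert--Schmidt and trace norms, and $T_m$ for the Chebyshev polynomial of degree $m$. The letters $c,C$ denote positive constants that may change between lines and depend only on $\sigma$ and on the parameter $\epsilon$ of Thm.~\ref{thm:upper}. Let
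\[
\Sigma:=\E\,\phi(x)\otimes\phi(x),\qquad \Sigma_k:=\frac1k\sum_{i=1}^k\phi(x_i)\otimes\phi(x_i).
\]
Both have trace at most $1$. For $\nu>0$ let $A_k(\nu):=\nu(k\Sigma_k+\nu I)^{-1}$, and let $A_k(0)$ be the projection onto $\ker\Sigma_k$. The expected posterior variance is
\[
L(N):=\E\tr\big(\Sigma A_N(\sigma^2)\big)\in[0,1].
\]

A function $q$, called a \emph{filter}, defines a predictor from the first $k$ examples $(X_k,\mathbf y_k)$:
\[
f_{k,q}(x):=\frac1kK(x,X_k)\,q\Big(\frac1kK(X_k,X_k)\Big)\mathbf y_k=\Big\langle\phi(x),\,q(\Sigma_k)\frac1k\sum_{i\le k}y_i\phi(x_i)\Big\rangle .
\]
Put $r(\lambda):=1-\lambda q(\lambda)$. Given $X_k$, the error $f-f_{k,q}$ is a centered Gaussian process with covariance $\langle\phi(x),M_{k,q}\phi(x')\rangle$, where
\begin{equation}\label{eq:M}
M_{k,q}:=r(\Sigma_k)\,\Theta\,r(\Sigma_k)+\frac{\tau^2}{k}\Sigma_k\,q(\Sigma_k)^2 .
\end{equation}
The expected test error of $f_{k,q}$ is thus $\tau^2+\E\tr(\Sigma M_{k,q})$. Ridge regression is the case $k=N$ and $q(\lambda)=1/(\lambda+\sigma^2/N)$, with $q(0)=0$ if $\sigma=0$. Substituting this in Eq.~(\ref{eq:M}) gives $R(N)\le\tau^2+L(N)$, with equality in the well-specified case.

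\section{Smoothness in the Inverse Sample Size}\label{sec:smooth}

If $q$ is a polynomial, then $M_{k,q}$ is a polynomial in the noncommuting operators $\Sigma_k$ and $\Theta$. It is easy to see that its expectation is a polynomial in $1/k$. This is of little use by itself, because we will need degrees above $\sqrt n$, and extrapolating a general polynomial of that degree from noisy values is hopeless. We show that the high-order coefficients are small enough to be ignored.

For a polynomial $Q$ in noncommuting variables, let $\norm Q$ be the supremum of $\norm{Q(Z_1,\dots,Z_s)}$ over all operators $0\preceq Z_a\preceq4I$ on all Hilbert spaces. In one variable, this is the maximum of $|Q|$ on $[0,4]$.

\begin{theorem}\label{thm:smooth}
Let $P_1,\dots,P_s$ be measurable maps from $\Xc$ to operators on $\Hc$ with $0\preceq P_a(x)\preceq I$. For i.i.d.\ $x_i\sim\mu$, let $\bar P_{a,k}:=\frac1k\sum_{i\le k}P_a(x_i)$. For every noncommutative polynomial $Q$ of degree at most $m$, there are operators $G_0,\dots,G_m$ such that for all $k\ge m$,
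\[
\E\,Q(\bar P_{1,k},\dots,\bar P_{s,k})=\sum_{j=0}^m\frac{G_j}{k^j},
\qquad\text{and}\qquad
\norm{G_j}\le\norm Q\Big(\frac{120\,m^2}{j}\Big)^j\quad(1\le j\le m).
\]
\end{theorem}

Thus, for sample sizes of order $n$ or larger, the terms of order much greater than $m^2/n$ are negligible. When $m^2\approx n\log n$, the expectation is close to a polynomial in $1/k$ of degree $O(\log n)$. This does not require $\bar P_{a,k}$ to be close to its mean at the resolution of $Q$.

The proof views multiplication by $\bar P_{a,k}$ as an operator on symmetric functions of the sample. In the Hoeffding decomposition, this operator is block tridiagonal and has the form $Y^*Y$, where $Y$ depends on $k$ only through explicit scalar weights. The same change of variables is used for systems of bosons \citep{hp,lewin}. The coefficient $G_j$ involves only the first $j$ levels of the decomposition, and on those levels $Y$ is within $O(\sqrt{j/k})$ of its limit. Bernstein's inequality for polynomials then gives the bound. Controlling an expansion in an inverse size parameter through polynomial inequalities is also the idea of the polynomial method of \citet{cgtv}.

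\section{Forecasting the Risk of Kernel Regression}\label{sec:upper}

Fix $\sigma>0$ and $\epsilon\in(0,\frac12)$, and set
\[
\gamma:=\frac{\sigma^2}{N},\qquad J:=\Big\lfloor\frac{\epsilon\log n}{12}\Big\rfloor,\qquad \rho:=e^{-24/\epsilon},\qquad m:=\Big\lfloor\sqrt{\frac{\rho\,nJ}{1920}}\Big\rfloor .
\]
The estimator has three steps.
\begin{enumerate}
\item \emph{Replace the ridge filter by a polynomial.} Let
\begin{equation}\label{eq:filter}
\chi(\lambda):=\frac{1-T_m(1-\lambda/2)}{T_m(1+\gamma/2)-1},\qquad q(\lambda):=\frac{1-\gamma\chi(\lambda)/\lambda}{\lambda+\gamma}.
\end{equation}
Since $\chi(0)=0$ and $\chi(-\gamma)=-1$, the filter $q$ is a polynomial of degree $m-2$.
\item \emph{Validate on subsamples.} For $i=0,\dots,J$, let $k_i:=\lceil n/2\rceil-i\lfloor n/(4J)\rfloor$. Let $V_i$ be the mean squared error of $f_{k_i,q}$ on the last $\lfloor n/2\rfloor$ examples.
\item \emph{Extrapolate in $1/k$.} Output
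\[
\hat R:=\sum_{i=0}^J\omega_iV_i,\qquad \omega_i:=\prod_{l\ne i}\frac{1/N-1/k_l}{1/k_i-1/k_l}.
\]
\end{enumerate}
The cost is dominated by $J+1$ eigendecompositions of kernel matrices. The filter is tuned to the target size $N$ and is the same for all subsamples. In particular, the $V_i$ are not estimates of $R(k_i)$. They trace an auxiliary curve, which is smooth by Thm.~\ref{thm:smooth} and nearly meets the learning curve at $k=N$.

\begin{theorem}\label{thm:upper}
For every $\sigma>0$ and $\epsilon\in(0,\frac12)$ there are $c,C,n_0>0$ such that for every kernel with $K(x,x)\le1$, every task, and all $n_0\le n\le N\le n\log n$,
\[
\Big(\E\big(\hat R-R(N)\big)^2\Big)^{1/2}\le C\exp\Big(-c\sqrt{\frac{n\log n}{N}}\Big)L(N)+Cn^{-1/2+\epsilon}.
\]
\end{theorem}

The first term is the cost of replacing the ridge filter, and it is small when $m\gg\sqrt N$. The second is sampling noise. It is close to the $n^{-1/2}$ noise of an ordinary validation set, although the weights $\omega_i$ amplify errors by $e^{O(J)}$. The logarithmic gain comes from balancing these facts: the noise permits $J\approx\log n$, and Thm.~\ref{thm:smooth} then permits $m^2\approx nJ$.

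\section{Limits of Extrapolation}\label{sec:limits}

\subsection{Regularized Regression}

The range in Thm.~\ref{thm:upper} cannot be enlarged, whatever the computational budget.

\begin{theorem}\label{thm:lower}
For every $\sigma>0$ there are $c,C,n_0>0$ such that for all $n\ge n_0$ and $N\ge Cn$,
\[
\MM_\sigma(n,N)\ge c\exp\Big(-C\,\frac{n\log n}{N}\Big).
\]
This holds already for well-specified tasks and the kernel $\mathbf 1\{x=x'\}$.
\end{theorem}

The proof adapts the moment matching construction of \citet{wuyang}. Together, the two theorems identify the range exactly.

\begin{corollary}
Fix $\sigma>0$ and let $N_n\ge n$. Then $\MM_\sigma(n,N_n)\to0$ if and only if $N_n=o(n\log n)$.
\end{corollary}

\subsection{Noiseless Interpolation}

For the kernel $\mathbf 1\{x=x'\}$ and $\sigma=0$, the curve $L(N)$ is the probability that the next symbol is new. The closest analogue of the species problem is therefore noiseless interpolation, and one might expect a range of $n\log n$ there as well. For general kernels this is false.

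\begin{theorem}\label{thm:noiseless}
There are absolute constants $C,n_0$ such that for all $N\ge n\ge n_0$,
\[
\MM_0(n,N)\le C\Big(\sqrt{\frac{N-n}{n}}+n^{-1/4}\Big),
\qquad\text{and if $N\ge n+2$,}\qquad
\MM_0(n,N)\ge\frac18\,4^{-N/(N-n)}.
\]
Hence $\MM_0(n,N_n)\to0$ if and only if $N_n/n\to1$. The lower bound holds already for well-specified tasks and the linear kernel.
\end{theorem}

The reason is that an interpolator exploits directions of arbitrarily small variance as soon as it has enough samples to span them. In a smaller sample, these directions can be hidden behind $n$ stronger ones. A positive ridge makes such directions irrelevant.

\section{Implications for Scaling Laws}\label{sec:implications}

In practice there is one target, and the relevant curve is $R(N\mid f):=\E[(y-\hat f_N(x))^2\mid f]$. Lemma~\ref{lem:realized} shows that
\[
\E\big(R(N\mid f)-R(N)\big)^2\le\frac{2(1+\sigma^2)}{N}.
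\]
Both thresholds therefore apply to this curve too.

Thm.~\ref{thm:upper} also gives \emph{relative} accuracy for slowly decaying curves. Consider a well-specified task with $\sigma>0$, in which the eigenvalues of $\Sigma$ satisfy $\lambda_i=\Omega(i^{-1-a})$ for some $0<a<1$. Operator convexity of the inverse gives the bound of \citet{opper},
\[
L(N)\ge\sum_i\frac{\gamma\lambda_i}{\lambda_i+\gamma}=\Omega\big(N^{-a/(1+a)}\big).
\]
Taking $\epsilon<\frac12-\frac a{1+a}$, we get $(\hat R-\sigma^2)/(R(N)-\sigma^2)\to1$ in mean square whenever $n\le N=o(n\log n)$. The excess risk is then forecast with the correct leading constant. This needs no condition on the eigenfunctions, and the curve need not follow a power law.

Two limitations remain. Our theorems determine when the minimax error vanishes, but not its exact rate: with $t=n\log n/N$, the upper and lower bounds decay as $e^{-c\sqrt t}$ and $e^{-Ct}$. Also, our constants are far from optimized, and we make no claim about the estimator's accuracy at practical sample sizes.

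\appendix

\section{Polynomial Inequalities}

We use two classical facts \citep[see][]{borwein}. If $p$ has degree at most $D$ and $|p|\le1$ on $[-1,1]$, then
\begin{align}
|p^{(j)}(t)|&\le D^{2j}/j! &&\text{for $t\in[-1,1]$ and $j\ge1$ (Markov brothers),}\label{eq:markov}\\
|p(\mathrm it)|&\le\big(|t|+\sqrt{1+t^2}\big)^D\le e^{D|t|} &&\text{for $t\in\R$ (Bernstein).}\label{eq:bernstein}
\end{align}
Both hold for complex coefficients. By testing against unit vectors, they also hold for operator coefficients and the operator norm.

\section{The Coefficient Bound - Proof of Thm.~\ref{thm:smooth}}\label{app:smooth}

We may complexify $\Hc$. In the first two steps we omit the index $a$ where possible.

\paragraph{Step 1: a tridiagonal representation.}
Let $\Fc_0:=\Hc$. For $\ell\ge1$, let $\Fc_\ell$ be the space of symmetric functions in $L^2(\mu^\ell;\Hc)$ that have mean zero in each variable. By the Hoeffding decomposition, the map
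\[
(I_kg)(x_1,\dots,x_k):=\sum_{\ell=0}^k\binom k\ell^{-1/2}\sum_{S\subseteq[k],\,|S|=\ell}g_\ell(x_S)
\]
is unitary from $\bigoplus_{\ell\le k}\Fc_\ell$ onto the symmetric functions in $L^2(\mu^k;\Hc)$. It maps $\Fc_0$ onto the constants. Pointwise multiplication by $\bar P_{a,k}$ preserves symmetry. Let $Z_a$ be this multiplication operator, transported by $I_k$. Then $\E\,Q(\bar P_{1,k},\dots,\bar P_{s,k})$ is the $(0,0)$ block of $Q(Z_1,\dots,Z_s)$.

Let $F=I_kg$. We split the sets $S$ according to whether they contain $1$, and use $\binom{k-1}{\ell}/\binom k\ell=1-\frac\ell k$ and $\binom{k-1}{\ell}/\binom k{\ell+1}=\frac{\ell+1}k$. This gives $F(x,\cdot)=I_{k-1}g^x$, where
\[
g^x_\ell=\sqrt{1-\ell/k}\;g_\ell+\sqrt{(\ell+1)/k}\;g_{\ell+1}(x,\cdot)\in\Fc_\ell .
\]
By symmetry, $\langle g,Zg\rangle=\E\norm{P(x_1)^{1/2}F}^2$. For fixed $x$, the operator $P(x)^{1/2}$ acts on values and commutes with $I_{k-1}$. Hence
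\begin{equation}\label{eq:form}
\langle g,Zg\rangle=\sum_{\ell=0}^{k-1}\int\norm{P(x)^{1/2}g^x_\ell}^2\,d\mu(x).
\end{equation}
Define contractions $D_\ell:\Fc_\ell\to L^2(\mu;\Fc_\ell)$ and $E_\ell:\Fc_{\ell+1}\to L^2(\mu;\Fc_\ell)$ by $(D_\ell g)(x)=P(x)^{1/2}g$ and $(E_\ell g)(x)=P(x)^{1/2}g(x,\cdot)$, and let $E_{-1}:=0$. They do not depend on $k$. With $\zeta=k^{-1/2}$, Eq.~(\ref{eq:form}) says that the only nonzero blocks of $Z$ are
\begin{equation}\label{eq:blocks}
Z_{\ell\ell}=(1-\ell\zeta^2)D_\ell^*D_\ell+\ell\zeta^2E_{\ell-1}^*E_{\ell-1},\qquad
Z_{\ell,\ell+1}=\beta_\ell D_\ell^*E_\ell,\qquad Z_{\ell+1,\ell}=\beta_\ell E_\ell^*D_\ell,
\end{equation}
where $\beta_\ell:=\zeta\sqrt{\ell+1}\sqrt{1-\ell\zeta^2}$.

\paragraph{Step 2: expansion over paths.}
The $(0,0)$ block of a word of length at most $m$ is a sum of products of blocks. The sum runs over paths on the levels $0,1,2,\dots$ that start and end at $0$ and have steps in $\{-1,0,1\}$. For $k\ge m$, the set of paths does not depend on $k$. A path crosses between $\ell$ and $\ell+1$ an even number of times, so $\beta_\ell$ enters only through $\beta_\ell^2=(\ell+1)\zeta^2(1-\ell\zeta^2)$. Therefore the $(0,0)$ block of $Q(Z_1,\dots,Z_s)$ equals $\sum_{j=0}^mG_j\zeta^{2j}$, with $G_j$ independent of $k$. This proves the first claim.

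Now fix $1\le j\le m$ and regard $\zeta$ as a complex variable. Let $H(\zeta)$ be the polynomial obtained by keeping only the paths that stay on levels $0,\dots,j$. Each discarded path has at least $2j+2$ off-diagonal steps, so its contribution is divisible by $\zeta^{2j+2}$. Hence $G_j$ is also the coefficient of $\zeta^{2j}$ in $H$.

\paragraph{Step 3: bounding $H$ on a circle.}
Let $\eta:=j/(4m)\le\frac14$ and $|\zeta|\le\eta/\sqrt j$. Define $Y_a(\zeta):\bigoplus_{\ell\le j}\Fc_\ell\to\bigoplus_{\ell\le j}L^2(\mu;\Fc_\ell)$ by
\[
(Y_a(\zeta)g)_\ell:=\sqrt{1-\ell\zeta^2}\;D_{a,\ell}\,g_\ell+\zeta\sqrt{\ell+1}\;E_{a,\ell}\,g_{\ell+1},
\]
with $g_{j+1}:=0$ and the principal square root. The blocks of $Y_a(\bar\zeta)^*Y_a(\zeta)$ are exactly those of Eq.~(\ref{eq:blocks}) on levels $0,\dots,j$. So $H(\zeta)$ is the $(0,0)$ block of $Q$ evaluated at these operators.

We have $\norm{Y_a(0)}\le1$. Since $|\sqrt{1-w}-1|\le|w|$ for $|w|<1$, we also have $\norm{Y_a(\zeta)-Y_a(0)}\le\eta^2+\eta\le2\eta$, and the same holds at $\bar\zeta$. Set
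\[
U_a:=\frac{Y_a(\zeta)+Y_a(\bar\zeta)}2,\qquad W_a:=\frac{Y_a(\zeta)-Y_a(\bar\zeta)}{2\mathrm i}.
\]
Then $\norm{U_a}\le\frac32$, $\norm{W_a}\le2\eta$, and $Y_a(\bar\zeta)^*Y_a(\zeta)=(U_a^*+\mathrm iW_a^*)(U_a+\mathrm iW_a)$. Consider
\[
\Phi(z):=Q\Big(\big((U_a^*+zW_a^*)(U_a+zW_a)\big)_{a\le s}\Big),
\]
a polynomial in $z$ of degree at most $2m$. For real $z$ with $|z|\le1/(4\eta)$, we have $\norm{U_a+zW_a}\le2$. Each argument of $Q$ then lies between $0$ and $4I$, so $\norm{\Phi(z)}\le\norm Q$. Rescaling Eq.~(\ref{eq:bernstein}) gives
\[
\norm{H(\zeta)}\le\norm{\Phi(\mathrm i)}\le\norm Q\,e^{8m\eta}=\norm Q\,e^{2j}.
\]
Cauchy's estimate on the circle $|\zeta|=\eta/\sqrt j$ now yields
\[
\norm{G_j}\le\norm Q\,e^{2j}\Big(\frac{j}{\eta^2}\Big)^j=\norm Q\Big(\frac{16e^2m^2}{j}\Big)^j,
\]
and $16e^2<120$. \qed

\section{The Estimator - Proofs of Results in Sec.~\ref{sec:upper}}\label{app:upper}

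\subsection{Proof of Thm.~\ref{thm:upper}}

Take $n_0$ large enough that $J\ge1$, $2\le m\le n/8$, $\gamma\le1$ and $\lfloor n/(4J)\rfloor\ge n/(8J)$. Then $k_i\in[n/4,n]$ and $k_i\ge2m$. Since $n\le N\le n\log n$,
\begin{equation}\label{eq:scales}
m\sqrt\gamma\ge c\sqrt{n\log n/N}\ge c,\qquad \frac{m^2}{n}+m^2\gamma+\frac1{n\gamma}\le C\log n .
\end{equation}

\paragraph{Step 1: the filter is close to ridge regression.}
Let $s:=1+\chi$ and $u(\lambda):=1-\gamma\chi(\lambda)/\lambda$. By Eq.~(\ref{eq:filter}),
\[
q(\lambda)=\frac{u(\lambda)}{\lambda+\gamma},\qquad r(\lambda)=\frac{\gamma\,s(\lambda)}{\lambda+\gamma}.
\]
On $[0,4]$ we have $0\le1-T_m(1-\lambda/2)\le\min(2,m^2\lambda/2)$. Moreover, $T_m(1+\gamma/2)=\cosh(2m\operatorname{arsinh}(\sqrt\gamma/2))\ge\cosh(m\sqrt\gamma/2)$. Hence, on $[0,4]$,
\begin{equation}\label{eq:delta}
|s-1|,\ |u-1|\ \le\ \delta:=\frac{2+m^2\gamma}{\cosh(m\sqrt\gamma/2)-1}\le C\exp\big(-c\sqrt{n\log n/N}\big),
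\end{equation}
by Eq.~(\ref{eq:scales}). In particular $\delta\le C$. For any $k$, write $A:=\gamma(\Sigma_k+\gamma I)^{-1}=A_k(k\gamma)$. With $s$ and $u$ evaluated at $\Sigma_k$, Eq.~(\ref{eq:M}) becomes
\begin{equation}\label{eq:MA}
M_{k,q}=A\,s\Theta s\,A+\frac{\tau^2}{k\gamma}A(I-A)u^2 .
\end{equation}
At $k=N$, ridge regression is given by the same formula with $s=u=1$, and $\tau^2/(N\gamma)\le1$. The difference of the two operators therefore lies between $\pm(2\delta+\delta^2)\big(A^2+A(I-A)\big)=\pm(2\delta+\delta^2)A$. Let $\tilde R(k):=\tau^2+\E\tr(\Sigma M_{k,q})$. We have shown that
\begin{equation}\label{eq:approx}
|\tilde R(N)-R(N)|\le C\delta\,L(N).
\end{equation}

\paragraph{Step 2: the extrapolation is nearly unbiased.}
Apply Thm.~\ref{thm:smooth} with $P_1(x)=\phi(x)\otimes\phi(x)$ and $P_2(x)=\Theta$ to the polynomials $r(Z_1)Z_2r(Z_1)$ and $Z_1q(Z_1)^2$. Their degrees are at most $2m$, and their norms are at most $C$ and $C/\gamma$. Since $\tr\Sigma\le1$, for all $k\ge2m$ we get
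\[
\tilde R(k)=\tau^2+\sum_{j=0}^{2m}\frac{a_j}{k^j}+\sum_{j=0}^{2m}\frac{b_j}{k^{j+1}},\qquad
|a_j|+\gamma|b_j|\le C\Big(\frac{480m^2}{j}\Big)^j\quad(j\ge1).
\]
Next, $|1/k_i-1/k_l|\ge|i-l|/(8Jn)$ and $|1/N-1/k_l|\le4/n$. Hence
\begin{equation}\label{eq:weights}
\sum_{i=0}^J|\omega_i|\le\sum_{i=0}^J\frac{(32J)^J}{i!\,(J-i)!}=\frac{(64J)^J}{J!}\le(64e)^J\le e^{6J}\le n^{\epsilon/2}.
\end{equation}
Lagrange interpolation gives $\sum_i\omega_ik_i^{-j}=N^{-j}$ for $j\le J$. For $j>J$, the two sides differ by at most $2n^{\epsilon/2}(4/n)^j$. We have $\E V_i=\tilde R(k_i)$ and $1920m^2/(nJ)\le\rho$, so
\begin{equation}\label{eq:bias}
|\E\hat R-\tilde R(N)|\le Cn^{\epsilon/2}\Big(1+\frac1{n\gamma}\Big)\sum_{j\ge J}\rho^j\le\frac Cn .
\end{equation}
The last step uses $\rho^J\le\rho^{-1}n^{-2}$.

\paragraph{Step 3: each validation error concentrates.}
Fix $k\in[n/4,n]$ and write $M:=M_{k,q}$ and $B:=\Sigma^{1/2}A\Sigma^{1/2}$. By Eq.~(\ref{eq:scales}) and Eq.~(\ref{eq:MA}), $0\preceq M\preceq C\log n\cdot A$. Lemma~\ref{lem:moments}, with $\nu=k\gamma\le\sigma^2$, gives
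\begin{equation}\label{eq:easy}
\norm M\le C\log n,\qquad \E\tr\big((\Sigma M)^2\big)\le C\log^2n\cdot\E\tr B^2\le\frac{C\log^2n}{n}.
\end{equation}
To apply Lemma~\ref{lem:validation}, we still need to bound $\Var\tr(\Sigma M)$. Write
\[
M=AWA,\qquad W:=s(\Sigma_k)\Theta s(\Sigma_k)+\frac{\tau^2}{k\gamma^2}\,w(\Sigma_k),\qquad w(\lambda):=\lambda u(\lambda)^2 .
\]
Resample one training input and mark the resulting operators by primes. Then $\norm{\Sigma_k'-\Sigma_k}_1\le2/k$. Put $\Delta:=(\Sigma_k'-\Sigma_k)/\gamma$. The resolvent identity reads $A-A'=A'\Delta A$, so
\[
M-M'=A'\big[\Delta AW+(W-W')+W'A'\Delta\big]A .
\]
By Eq.~(\ref{eq:scales}), each of $\norm\Delta_1$, $\norm{AW}$ and $\norm{W'A'}$ is at most $C\log n$. The polynomial $s$ has degree $m$ and is bounded by $C$ on $[0,4]$. The polynomial $w(\lambda)-\lambda=-\gamma\chi(\lambda)(u(\lambda)+1)$ has degree at most $2m$ and is bounded there by $C\gamma$. Lemma~\ref{lem:lipschitz} therefore gives
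\[
\norm{W-W'}_1\le\frac{Cm^2}{k}+\frac{C(1+m^2\gamma)}{k^2\gamma^2}\le C\log^3n .
\]
So the bracket has trace norm at most $C\log^3n$. Since $A^2\preceq A$, we have $\norm{A\Sigma^{1/2}}^2\le\norm B$, and thus
\[
|\tr\Sigma(M-M')|\le C\log^3n\,\norm{A\Sigma A'}\le C\log^3n\,\norm B^{1/2}\norm{B'}^{1/2}.
\]
Let $p:=\lceil4/\epsilon\rceil$. By the Efron--Stein inequality, Cauchy--Schwarz and Lemma~\ref{lem:moments},
\[
\Var\tr(\Sigma M)\le Ck\log^6n\cdot\E\norm B^2\le Ck\log^6n\,(\E\tr B^p)^{2/p}\le Cn^{-1+\epsilon/2}\log^6n .
\]
Together with Eq.~(\ref{eq:easy}) and Lemma~\ref{lem:validation}, this gives $\Var V_i\le Cn^{-1+\epsilon}$ for every $i$.

By Minkowski's inequality and Eq.~(\ref{eq:weights}), the standard deviation of $\hat R$ is at most $Cn^{-1/2+\epsilon}$. Combining this with Eq.~(\ref{eq:delta}), Eq.~(\ref{eq:approx}) and Eq.~(\ref{eq:bias}) proves the theorem. \qed

\subsection{Lemmas for the Variance}

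The one-step inequality in the next proof is analogous to the one used for randomly pivoted Cholesky \citep{rpchol}. We apply it to higher powers.

\begin{lemma}\label{lem:moments}
Let $\nu\ge0$ and $B_k:=\Sigma^{1/2}A_k(\nu)\Sigma^{1/2}$. For all integers $p\ge2$ and $k\ge1$,
\[
\E\tr B_k^p\le\Big(\frac{(p-1)(1+\nu)}{k}\Big)^{p-1}.
\]
\end{lemma}
\begin{proof}
Write $A_k=A_k(\nu)$, $A_0=I$ and $\phi=\phi(x_{k+1})$. The Sherman--Morrison formula gives
\[
A_{k+1}=A_k-\frac{A_k\phi\otimes A_k\phi}{\nu+\langle\phi,A_k\phi\rangle}.
\]
For $\nu=0$ this is a Gram--Schmidt step, with $0/0:=0$. The denominator is at most $1+\nu$. Hence $0\preceq B_{k+1}\preceq B_k$ and $\E[B_k-B_{k+1}\mid x_1,\dots,x_k]\succeq B_k^2/(1+\nu)$.

If $v$ is a unit eigenvector of $B_{k+1}$ with eigenvalue $b$, then $\langle v,B_k^{p-1}v\rangle\ge\langle v,B_kv\rangle^{p-1}\ge b^{p-1}$ by Jensen's inequality. So $\tr B_{k+1}^p\le\tr(B_k^{p-1}B_{k+1})$. With $\alpha_k:=\E\tr B_k^p$, it follows that
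\[
\alpha_{k+1}\le\alpha_k-\frac{\E\tr B_k^{p+1}}{1+\nu}\le\alpha_k\Big(1-\frac{\alpha_k^{1/(p-1)}}{1+\nu}\Big).
\]
The second step is H\"older's inequality together with $\tr B_k\le1$. As long as the $\alpha_k$ are positive, the bound $(1-t)^{-1/(p-1)}\ge1+t/(p-1)$ shows that $\alpha_k^{-1/(p-1)}$ grows by at least $1/((p-1)(1+\nu))$ in each step. The claim follows.
\end{proof}

\begin{lemma}\label{lem:validation}
Let $V$ be the mean squared error of $f_{k,q}$ on $\ell$ further examples, and let $M:=M_{k,q}$. If $\tau^2+\norm M\le b$ almost surely, then
\[
\Var V\le\frac{3b^2}{\ell}+2\,\E\tr\big((\Sigma M)^2\big)+\Var\tr(\Sigma M).
\]
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_\ell$ be the validation inputs. Given all inputs, the residuals form a centered Gaussian vector with covariance $\Gamma_{ij}=\tau^2\mathbf 1\{i=j\}+\langle\phi(z_i),M\phi(z_j)\rangle$. The conditional variance of $V$ is $2\norm\Gamma_2^2/\ell^2$. Separating the diagonal entries, its expectation is at most $2b^2/\ell+2\E\tr((\Sigma M)^2)$. The conditional mean of $V$ is $\tr\Gamma/\ell$. Given the training inputs, this has mean $\tau^2+\tr(\Sigma M)$ and variance at most $b^2/\ell$. The law of total variance completes the proof.
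\end{proof}

\begin{lemma}\label{lem:lipschitz}
Let $p$ be a real polynomial of degree at most $D$ with $|p|\le b$ on $[0,4]$. If $0\preceq Z,Z'\preceq I$ and $Z-Z'$ is trace class, then $\norm{p(Z)-p(Z')}_1\le2bD^2\norm{Z-Z'}_1$.
\end{lemma}
\begin{proof}
Let $\partial p_Z[H]$ be the derivative of $t\mapsto p(Z+tH)$ at $0$. If $0\preceq H\preceq I$, this polynomial has norm at most $b$ on $[0,3]$, so Eq.~(\ref{eq:markov}) gives $\norm{\partial p_Z[H]}\le\frac23bD^2$. Splitting into positive and negative parts, $\norm{\partial p_Z[H]}\le2bD^2\norm H$ for every self-adjoint $H$. For self-adjoint trace class $\Delta$, cyclicity gives $\tr(H\,\partial p_Z[\Delta])=\tr(\Delta\,\partial p_Z[H])$. By duality, $\norm{\partial p_Z[\Delta]}_1\le2bD^2\norm\Delta_1$. Now integrate along the segment from $Z$ to $Z'$.
\end{proof}

\begin{lemma}\label{lem:realized}
For every $\sigma\ge0$ and every task, $\Var R(N\mid f)\le2(1+\sigma^2)/N$.
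\end{lemma}
\begin{proof}
Write $f(x)=\sum_ig_i\langle e_i,\Theta^{1/2}\phi(x)\rangle$, with an orthonormal basis $(e_i)$ and independent standard Gaussians $g_i$. Let $A:=A_N(\sigma^2)$. Up to an additive constant, $R(N\mid f)$ is the quadratic form in $(g_i)$ with matrix $\Theta^{1/2}\E[A\Sigma A]\Theta^{1/2}$. Its variance is at most $2\E\norm{A\Sigma A}_2^2$. The nonzero eigenvalues of $A\Sigma A$ are those of $\Sigma^{1/2}A^2\Sigma^{1/2}\preceq\Sigma^{1/2}A\Sigma^{1/2}$, so Lemma~\ref{lem:moments} with $p=2$ applies.
\end{proof}

\section{Limits of Extrapolation - Proofs of Results in Sec.~\ref{sec:limits}}\label{app:limits}

Both lower bounds use well-specified tasks. For these, $R(N)=\sigma^2+L(N)$, and the law of the labels given the inputs is known. The labels can thus be simulated, and it suffices to consider randomized estimators of $L(N)$ that see only the inputs.

\subsection{Regularized Case (Thm.~\ref{thm:lower})}

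Let $K(x,x')=\mathbf 1\{x=x'\}$ on $\mathbb N$, and let $\mu=(p_i)$. Let $t\in[0,1]$ be a random variable such that $1-t$ has density $\sigma^2z^{\sigma^2-1}$ at $z$. Then $\E(1-t)^j=\sigma^2/(\sigma^2+j)$, and hence
\begin{equation}\label{eq:psi}
L(N)=\sum_ip_i\,\E(1-tp_i)^N=\sum_ip_i\,\psi(Np_i)+O(1/N),\qquad\psi(u):=\E e^{-tu}.
\end{equation}
Here we used $|(1-z)^N-e^{-Nz}|\le1/N$ for $z\in[0,1]$. Note that $0\le\psi\le1$ and $|u\psi'(u)|\le1$. Set
\[
D:=\lceil2\log N\rceil,\qquad\Lambda:=\min\Big(D^2,\frac{ND}{30n}\Big).
\]
By choosing the constants in the theorem, we can make $\Lambda/D$ larger than any prescribed constant. Since $\frac nN\log\frac Nn\le1$, we also have $1\le D^2/\Lambda\le C(1+n\log n/N)$.

\paragraph{Step 1: $\psi$ is hard to approximate.}
Let $\pi$ be the best uniform approximation of $\psi$ on $[1,\Lambda]$ of degree at most $D$, and let $\Ec$ be its error. Then $|\pi|\le2$ on this interval. For $1\le j\le\Lambda-1$, let $\nabla^j$ denote the $j$th finite difference on the points $1,\dots,j+1$. Since $\Pr(t\ge\frac12)=2^{-\sigma^2}$, and by Eq.~(\ref{eq:markov}),
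\[
|\nabla^j\psi|=\E\,e^{-t}(1-e^{-t})^j\ge2^{-\sigma^2}e^{-1}3^{-j},\qquad
|\nabla^j\pi|\le\max_{[1,\Lambda]}|\pi^{(j)}|\le2\Big(\frac{4eD^2}{\Lambda j}\Big)^j .
\]
Take $j=\lceil C_1D^2/\Lambda\rceil$, with $C_1=C_1(\sigma)$ so large that the second bound is at most half the first. This $j$ is admissible when $\Lambda/D$ is large. As $|\nabla^j(\psi-\pi)|\le2^j\Ec$, we obtain
\begin{equation}\label{eq:E}
\Ec\ge c\,e^{-CD^2/\Lambda}\ge c\,e^{-Cn\log n/N}.
\end{equation}
When $\Lambda/D$ is large, the first inequality also gives $\Ec\ge cN^{-1/4}$.

\paragraph{Step 2: two priors.}
By the duality for best uniform approximation, there are probability measures $\nu_0,\nu_1$ on $[1,\Lambda]$ whose moments agree up to order $D$, with $\int\psi\,d\nu_1-\int\psi\,d\nu_0=2\Ec$. Under prior $b\in\{0,1\}$, draw $U_1,\dots,U_N$ i.i.d.\ from the measure $u^{-1}\nu_b(du)$, completed to a probability by an atom at $0$. Then $\E U_i=1$, $\E U_i^2\le\Lambda$ and $\E U_i\psi(U_i)=\int\psi\,d\nu_b$. The moments of $U_i$ up to order $D$ do not depend on $b$.

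Let $\bar U$ be the average of the $U_i$, and put $p_i:=U_i/(N\bar U)$, with any choice if $\bar U=0$. By Chebyshev's inequality, with probability at least $0.98$, the averages of $U_i$ and of $U_i\psi(U_i)$ are both within $10\sqrt{\Lambda/N}$ of their means. On this event, Eq.~(\ref{eq:psi}) and $|u\psi'(u)|\le1$ give, for large $n$,
\begin{equation}\label{eq:sep}
\Big|L(N)-\int\psi\,d\nu_b\Big|\le\frac{CD}{\sqrt N}\le\frac{\Ec}{2}.
\end{equation}

\paragraph{Step 3: the priors cannot be told apart.}
Given $(U_i)$, observe independent counts $Y_i\sim\operatorname{Poisson}(2nU_i/N)$. Their means are at most $v:=2n\Lambda/N\le D/15$. Expand each probability $e^{-z}z^j/j!$ in powers of $z$. The terms of degree at most $D$ have equal expectations under the two priors. Hence the total variation distance between the two laws of $Y_i$ is at most
\[
\sum_{l>D}\frac{(2v)^l}{l!}\le\sum_{l>D}\Big(\frac{2e}{15}\Big)^l\le e^{-D}.
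\]
For the whole vector $(Y_i)$, the distance is at most $Ne^{-D}\le1/N$.

On the event of Step 2, $\sum_iY_i\ge n$ with probability at least $0.99$ for large $n$. In that case, list each symbol $i$ exactly $Y_i$ times, order the list at random, and keep the first $n$ entries. These are i.i.d.\ draws from $(p_i)$. Suppose some estimator had error below $\Ec/2$ with probability at least $0.9$ for every $\mu$. By Eq.~(\ref{eq:sep}), it would identify $b$ from $(Y_i)$ with probability at least $0.87$ under each prior, contradicting the total variation bound. So $\MM_\sigma(n,N)\ge c\Ec$, and Eq.~(\ref{eq:E}) finishes the proof. \qed

\subsection{Interpolation Case (Thm.~\ref{thm:noiseless})}

\paragraph{Lower bound.}
Let $d:=N-n\ge2$, and use the linear kernel on the unit ball of $\R^N=\R^d\times\R^n$. For $0\le\eta\le\frac14$, let $\mu_\eta$ be the law of
\[
x=\big(\tfrac12e_\iota+\eta g,\ \tfrac12z\big).
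\]
Here $\iota$ is uniform on $[d]$, $g$ and $z$ are uniform in the unit balls of $\R^d$ and $\R^n$, and the three are independent. Recall that $L(N)$ is the expected squared distance from a test input to the span of $N$ training inputs.

If $\eta>0$, then $\mu_\eta$ has a density, so $N$ inputs span $\R^N$ almost surely and $L(N)=0$. If $\eta=0$ and the test index $\iota$ does not occur in the training set, then $(e_\iota,0)$ is orthogonal to the span. So for $\mu_0$,
\[
L(N)\ge\tfrac14(1-1/d)^N\ge\tfrac14\,4^{-N/d}=:\kappa .
\]

The Gram matrix of $n$ inputs has the form $S_\eta+\frac14ZZ^\top$. Here $Z$ is the $n\times n$ matrix with rows $z_i$, the matrix $S_\eta$ is independent of $Z$, and $S_\eta\to S_0$ uniformly as $\eta\to0$. The matrix $ZZ^\top$ has a density on the symmetric matrices, because $Z$ has a density and $Z\mapsto ZZ^\top$ is a submersion at every invertible $Z$. Translation is continuous in $L^1$, so the law of the Gram matrix under $\mu_\eta$ converges in total variation to its law under $\mu_0$.

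Now rotate each distribution by a Haar-distributed orthogonal matrix. This defines two priors and does not change $L(N)$. Under either prior, the inputs given their Gram matrix are uniformly distributed on the same orbit. So the total variation distance $\theta_\eta$ between the two laws of the inputs tends to $0$. Under one of the priors, any estimator has mean absolute error at least $\frac\kappa2(1-\theta_\eta)$. Letting $\eta\to0$ gives $\MM_0(n,N)\ge\kappa/2$.

\paragraph{Upper bound.}
Let $\ell:=\lceil\sqrt n\rceil$ and $k:=n-\ell$. Train the interpolator on $k$ examples, and output its error $V$ on the other $\ell$. Here $\tau=0$ and $M=A\Theta A$ with $A=A_k(0)$.

Let $A'\preceq A$ be projections such that $\Pi:=A-A'$ has rank at most $j$. Then $A\Theta A-A'\Theta A'=\Pi\Theta A+A'\Theta\Pi$, and this operator is unchanged when multiplied by $A$ on either side. Therefore
\begin{equation}\label{eq:proj}
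\big|\tr\Sigma(A\Theta A-A'\Theta A')\big|\le2\min\big(\sqrt j\,\norm{A\Sigma A}_2,\ j\,\norm{A\Sigma A}\big).
\end{equation}
The nonzero eigenvalues of $A_k(0)\Sigma A_k(0)$ are those of the operator $B_k$ in Lemma~\ref{lem:moments}, with $\nu=0$. Taking $j=N-k$ and $p=2$ gives $|R(k)-R(N)|\le2\sqrt{(N-k)/k}$.

For the variance, apply the Efron--Stein inequality, comparing with the sample from which one input is deleted. Eq.~(\ref{eq:proj}) with $j=1$ and Lemma~\ref{lem:moments} with $p=4$ give
\[
\Var\tr(\Sigma M)\le4k\,\E\norm{B_{k-1}}^2\le Ck^{-1/2}.
\]
Since $M\preceq A$, we also have $\norm M\le1$ and $\E\tr((\Sigma M)^2)\le1/k$. By Lemma~\ref{lem:validation}, $\Var V\le Cn^{-1/2}$. As $\E V=R(k)$ and $N-k=N-n+\ell$, the upper bound follows. \qed

\end{document}
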